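\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\RB{{\mathbb R}}
\def\KM{{\mathcal K}}
\def\EP{\mathsf{EP}}
\def\hb{\hat b}
\def\1{{\bf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{When Sparse Learning Can Dominate Least Squares:\\ Sharp Thresholds for Exponential Power Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scale mixtures of exponential power distributions of order $q$ connect the Gaussian hierarchies behind Stein's phenomenon ($q=2$) with the Laplace hierarchies behind the lasso and nonconvex penalization ($q=1$). We determine where the phenomenon ends. For $p$ orthonormal predictors, a re-weighted $\ell_q$ estimator, with a penalty chosen from the data in any way, can dominate least squares if and only if $(p-1)(q-1)>1$. The same threshold governs posterior means under arbitrary joint distributions of the scales. A proper prior can dominate if and only if $p(2q-3)>2q$. Grouped EP-GIG priors attain both thresholds. For every design of full column rank and every positive definite quadratic loss, we also prove that no rule for choosing the tuning parameter makes the lasso, or a nonconvex EP-GIG penalty, dominate least squares. The main tool is a criterion that extends Stein's two-dimensional admissibility theorem to estimators with constrained directions of shrinkage in any dimension.
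\end{abstract}

\noindent{\bf Keywords:} Stein's phenomenon, minimax estimation, scale mixtures of exponential power distributions, lasso, nonconvex penalties, data-driven tuning.

\section{Introduction}

We study the estimation of the coefficients in a Gaussian linear model $y=Xb+\varepsilon$ by a regularized problem
\[
\min_b\;\Big\{\frac{1}{2\sigma^2}|y-Xb|^2+\lambda P(b)\Big\},
\]
or by the posterior mean under a corresponding prior. In practice $\lambda$, and often the shape of $P$, is learned from the same data. The most basic guarantee that one could ask of the resulting procedure is that its risk never exceeds that of least squares.

For the ridge penalty this guarantee is available. With orthonormal predictors, least squares can be dominated exactly when $p\ge3$ \citep{Stein56,JS61}. Proper Gaussian scale mixture priors dominate it when $p\ge5$, and proper spherical priors cannot do so in lower dimensions \citep{Straw71,Straw72}. The theory has been extended to other designs and losses \citep{Bock75,Casella80}, to multivariate $t$ priors \citep{FSW98}, and recently to mixtures of spherical priors with several centers \citep{BSG26}.

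Sparse learning uses other penalties, including the lasso \citep{Tib96}, the bridge \citep{FF93} and folded concave penalties \citep{FanLi01}. Their Bayesian counterparts are usually Laplace scale mixtures \citep{ParkCasella08,ADL13,BPPD15}. \citet{ZWLJ12} placed the Gaussian and Laplace hierarchies in one family by mixing exponential power (EP) distributions of order $q$ over a generalized inverse Gaussian (GIG) scale. They showed that these EP-GIG priors induce penalties concave in $|b_j|^q$, and that the EM algorithm for the posterior mode is iteratively re-weighted $\ell_q$ minimization. Their family leads to a definite question: as $q$ decreases from two, for how long does Stein's guarantee survive?

Existing answers concern special cases. Selecting variables and refitting does not improve uniformly on least squares \citep{SMR72,Kemp84}. Estimators that select consistently have poor maximal risk \citep{LP08}. \citet{Hansen16} compared the risks of lasso and James--Stein shrinkage. Minimax theory for sparse priors is mostly asymptotic and restricted to sparse vectors \citep[see][]{Song20,Han26}. The closest work is that of \citet{ZH05}; see also \citet{Maruyama14}. They constructed explicit minimax thresholding rules whose shrinkage is proportional to $|\hb_j|^{q-1}$, where $\hb$ is the least squares estimate. Their construction applies when $(p-1)(q-1)>1$. It does not say what other rules, such as a carefully tuned lasso, can do when this condition fails. To our knowledge that question has not been answered.

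In this paper we answer it, for both penalized estimators and posterior means. The main results are the following.

\begin{enumerate}
\item Theorem~\ref{thm:rw} shows that, for an orthonormal design, some re-weighted $\ell_q$ estimator dominates least squares if and only if $(p-1)(q-1)>1$. The whole penalty function may depend on the data. The new assertion is necessity.
\item Theorem~\ref{thm:bayes} proves the same threshold for posterior means under all scale mixtures of order $q$. For proper priors the threshold is $p(2q-3)>2q$. At $q=2$ these are the dimensions of Stein and Strawderman.
\item Theorem~\ref{thm:pos} shows that the mode and the mean of a grouped EP-GIG posterior attain both thresholds.
\item Theorems~\ref{thm:laplace} and~\ref{thm:design} treat every design of full column rank and every positive definite quadratic loss. Least squares is never dominated by the posterior mean of a Laplace scale mixture. It is also never dominated by the lasso or by a nonconvex EP-GIG penalty, however $\lambda$ is chosen.
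\end{enumerate}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:pos} constructs dominating estimators, Section~\ref{sec:bayes} treats posterior means, and Section~\ref{sec:rw} treats penalized estimators. Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and assume $0<q\le2$ throughout.

\subsection{Risk and Improvement}

Let $y\sim N(Xb,\sigma^2I_n)$, where $X$ has rank $p$. The least squares estimator is $\hb\sim N(b,\Sigma)$ with $\Sigma=\sigma^2(X^TX)^{-1}$. For a positive definite matrix $Q$, the risk of an estimator $\delta$ is
\[
\mathcal R(\delta,b)=E_b(\delta-b)^TQ(\delta-b).
\]
Least squares has constant risk $\tr(Q\Sigma)$. The choice $Q=\Sigma^{-1}$ is \emph{prediction loss}, and $\Sigma=Q=I_p$ is the \emph{orthonormal case}.

\begin{definition}
An estimator $\delta$ \emph{improves on least squares} if $\mathcal R(\delta,b)\le\tr(Q\Sigma)$ for all $b\in\RB^p$ and $\delta$ is not almost surely equal to $\hb$.
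\end{definition}

This is formally weaker than domination. Our negative results exclude it, and our positive results give strict inequality at every $b$.

An estimator may depend on $\sigma$, on the residual vector and on external randomization. The last two are independent of $\hb$, and their distribution does not involve $b$. Cross-validation and estimation of the noise level are therefore allowed. We put
\[
g=\Sigma^{-1}(\hb-\delta),\qquad A=\Sigma Q\Sigma .
\]
When $\delta$ is a stationary point of the regularized problem, $g$ is a gradient or subgradient of $\lambda P$ at $\delta$.

\subsection{Exponential Power Scale Mixtures}

The density $\EP(x|0,\eta,q)$ is proportional to $\eta^{-1/q}\exp(-|x|^q/(2\eta))$. For $\eta=0$ we interpret it as a point mass at zero. A \emph{scale mixture of order $q$} is a prior
\begin{equation}\label{eq:mix}
\pi(b)=\int\prod_{j=1}^p\EP(b_j|0,\eta_j,q)\,H(d\eta),
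\end{equation}
where $H$ is any nonzero $\sigma$-finite measure on $[0,\infty)^p$ for which the marginal density of $\hb$ is finite everywhere. The prior is proper when $H$ is a probability measure. The scales may have any dependence, so \eqref{eq:mix} covers local, global and grouped scales with arbitrary hyperpriors.

The EP-GIG distributions of \citet{ZWLJ12} use a mixing density proportional to $\eta^{\gamma-1}\exp(-(\alpha\eta+\beta/\eta)/2)$. If all coefficients share one such scale and $\alpha=0$, we obtain their grouped prior with a single group:
\begin{equation}\label{eq:group}
\pi(b)\propto(\beta+\|b\|_q^q)^{-a},\qquad a=p/q-\gamma>0,\quad\beta>0 .
\end{equation}
It is proper exactly when $a>p/q$. We also allow the improper range $0<a\le p/q$.

\section{Dominating Estimators from EP-GIG Priors}\label{sec:pos}

We begin with the positive result. Let $p_X=p\,\min_j\Sigma_{jj}/\lambda_{\max}(\Sigma)$, which equals $p$ in the orthonormal case.

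\begin{theorem}\label{thm:pos}
Let $1<q\le2$ and
\begin{equation}\label{eq:a}
0<a<2p_X\frac{q-1}{q}-2 .
\end{equation}
For all sufficiently large $\beta$, the posterior under \eqref{eq:group} has a unique mode. Under prediction loss, both this mode and the posterior mean have risk strictly less than $p$ at every $b$.
\end{theorem}

The mode is a bridge estimator with the data-driven parameter $\lambda=a/(\beta+\|\delta\|_q^q)$. It is the fixed point of the corresponding EM iteration. In the orthonormal case the range \eqref{eq:a} is nonempty exactly when $(p-1)(q-1)>1$, and it contains a proper prior exactly when $p(2q-3)>2q$. The next two sections show that neither condition can be relaxed.

\section{Posterior Means}\label{sec:bayes}

\subsection{Critical Dimensions}

\begin{theorem}\label{thm:bayes}
Consider the orthonormal case.
\begin{enumerate}
\item[\emph{(1)}] There is a scale mixture of order $q$ whose posterior mean improves on least squares if and only if $(p-1)(q-1)>1$.
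\item[\emph{(2)}] There is a proper one if and only if $p(2q-3)>2q$.
\end{enumerate}
\end{theorem}

Thus separate local scales never lower the critical dimension that is achieved by one common scale. Table~\ref{tab} lists some values. For $1<q\le3/2$, improvement is possible in high dimensions, but only with an improper prior.

\begin{table}[ht]
\centering
\caption{The smallest $p$ for which a posterior mean of order $q$ can improve on least squares.}\label{tab}
\medskip
\begin{tabular}{l|ccccc}
\hline
 & $q\le1$ & $q=5/4$ & $q=3/2$ & $q=7/4$ & $q=2$\\ \hline
Any prior & none & 6 & 4 & 3 & 3\\
Proper prior & none & none & none & 8 & 5\\ \hline
\end{tabular}
\end{table}

\subsection{Laplace Scale Mixtures and General Designs}

For $q\le1$ the conclusion does not depend on the design.

\begin{theorem}\label{thm:laplace}
Let $q\le1$. For every $p$, $\Sigma$ and $Q$, the posterior mean under a scale mixture of order $q$ has risk greater than $\tr(Q\Sigma)$ at some $b$.
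\end{theorem}

With the noise variance known, this covers the Bayesian lasso under any hyperprior, the generalized double Pareto and Dirichlet--Laplace priors, and spike-and-slab priors with Laplace slabs.

\section{Iteratively Re-weighted $\ell_q$ Estimators}\label{sec:rw}

The negative results above are proved by letting $b$ tend to infinity along the diagonal. That approach is insufficient for an arbitrary tuning rule. Such a rule may be discontinuous, and it may shrink only on a small set far from the diagonal. We therefore follow curves determined by the estimator itself, namely the integral curves of $A\,E_bg$.

\subsection{Shrinkage Paths}

A \emph{cone field} $\KM$ assigns to each $\delta\in\RB^p$ a cone $\KM(\delta)\subset\RB^p$ containing zero. We consider estimators satisfying $g\in\KM(\delta)$ almost surely. This fixes the possible directions of shrinkage and leaves its amount free. Write $\ell(u)=\log(e+|u|)$.

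\begin{definition}
A \emph{shrinkage path} of $\KM$ is a Lipschitz curve $u:[0,\infty)\to\RB^p$ with $|u(s)|\to\infty$ such that, for some constant $C$ and almost every $s$, the vector $A^{-1}u'(s)$ belongs to the closed convex hull of
\[
\bigcup\big\{\KM(\delta):|\delta-u(s)|\le C\ell(u(s))\big\}.
\]
A \emph{track} is the image of a Lipschitz map $\zeta:[1,\infty)\to\RB^p$ with $|\zeta(t)|\ge ct$ for some $c>0$.
\end{definition}

\begin{theorem}\label{thm:crit}
Suppose that $p\le2$, or that there is a finite union $\Gamma$ of tracks such that every shrinkage path of $\KM$ satisfies
\[
\dist(u(s),\Gamma)=O\big(|u(s)|^{1/(p-1)}\big)\qquad(s\to\infty),
\]
with a constant that may depend on the path. Then no estimator with $g\in\KM(\delta)$ almost surely improves on least squares.
\end{theorem}

For $p\le2$ this is Stein's admissibility theorem. For $p\ge3$ the hypothesis confines the paths to a region whose volume grows no faster than that of a plane. The proof starts from the differential inequality method of \citet{HL51} and \citet{Stein56}. It ends with a length--area estimate of the kind used to prove recurrence, in the spirit of \citet{Brown71}.

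\subsection{Orthonormal Designs}

\begin{definition}\label{def:rw}
In the orthonormal case, $\delta$ is a \emph{re-weighted $\ell_q$ estimator} if, almost surely, $g_j\delta_j\ge0$ for all $j$ and
\begin{equation}\label{eq:rw}
|\delta_i|>|\delta_j|>0\quad\Longrightarrow\quad\frac{|g_i|}{|\delta_i|^{q-1}}\le\frac{|g_j|}{|\delta_j|^{q-1}} .
\end{equation}
\end{definition}

Condition \eqref{eq:rw} says that larger coefficients receive no larger weights. It holds at every stationary point for a penalty $\sum_j\phi(|b_j|^q)$ with $\phi$ concave and nondecreasing, even when $\phi$ is chosen from the data. In particular it holds at every fixed point of the EP-GIG EM algorithm with independent scales or one common scale, however the hyperparameters are selected. For $q=1$ it covers the lasso, SCAD, best subset selection, and the adaptive lasso with a least squares pilot \citep{Zou06}.

\begin{theorem}\label{thm:rw}
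In the orthonormal case, some re-weighted $\ell_q$ estimator improves on least squares if and only if $(p-1)(q-1)>1$.
\end{theorem}

The threshold has a simple explanation. For $1<q<2$, shrinkage paths at distance $R$ from the origin stay within $O(R^{q-1})$ of finitely many rays. They therefore fill a cross-section of area $O(R^{(p-1)(q-1)})$, as in a space of dimension $1+(p-1)(q-1)$. Stein's phenomenon occurs exactly when this number exceeds two.

\subsection{General Designs}

We now fix the shape of the penalty and let its multiplier be arbitrary.

\begin{theorem}\label{thm:design}
Let $p$, $\Sigma$ and $Q$ be arbitrary, and let $\lambda\ge0$ be any data-dependent, possibly randomized, tuning parameter. In neither of the following cases does $\delta$ improve on least squares.
\begin{enumerate}
\item[\emph{(1)}] $\delta$ solves the regularized problem with $P(b)=\max_{v\in K}v^Tb$, where $K$ is a fixed polytope containing the origin in its interior. The lasso is the case $K=[-1,1]^p$.
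\item[\emph{(2)}] $g_j=\lambda\rho'(|\delta_j|)\sgn\delta_j$ whenever $|\delta_j|>x_0$, where $x_0>0$ and $\rho\in C^2[x_0,\infty)$ are fixed, $\rho'>0$, and
\begin{equation}\label{eq:tail}
-\kappa_2\le\frac{x\rho''(x)}{\rho'(x)}\le-\kappa_1<0\qquad(x\ge x_0).
\end{equation}
This includes every stationary point for the penalty $P(b)=\sum_j\rho(|b_j|)$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:tail} holds for the log penalty, for bridge penalties of exponent less than one, and for every EP-GIG penalty of order $q<2$. Indeed, for $\alpha>0$ and $\nu=\gamma-1/q$, the weight formula of \citet{ZWLJ12} reads
\[
\rho'(x)=\frac{q\alpha\,x^{q-1}}{2z}\,\frac{K_{\nu-1}(z)}{K_\nu(z)},\qquad z=\sqrt{\alpha(\beta+x^q)} .
\]
The ratio of Bessel functions is $1+O(z^{-1})$ and has derivative $O(z^{-2})$. Hence $x\rho''/\rho'\to q/2-1$. For $\alpha=0$ the penalty is a positive multiple of $\log(\beta+x^q)$, and the limit is $-1$.

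\section{Conclusions}\label{sec:con}

We have found the exact range of Stein's phenomenon for exponential power scale mixtures and re-weighted $\ell_q$ estimators with orthonormal predictors. It is $(p-1)(q-1)>1$, and for posterior means under proper priors it is $p(2q-3)>2q$. Grouped EP-GIG priors reach both boundaries. The lasso and the nonconvex EP-GIG penalties fail for every design of full column rank and every choice of the multiplier: unless they coincide with least squares, they are worse than it somewhere.

Two questions remain. Our arguments do not measure the size of the excess risk, which may be small compared with the gain at sparse vectors. Also, for bridge penalties with $1<q<2$ and a general design, Theorem~\ref{thm:pos} gives only a sufficient condition.

\appendix

\section{Proofs}\label{app}

The letters $c$ and $C$ denote positive constants that may change from line to line. In arguments about a single path they may depend on that path, ``late'' means for all sufficiently large times, and derivatives are taken almost everywhere.

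\subsection{Mathematical Preliminaries}

The first three lemmas are standard.

\begin{lemma}[\citealp{Stein81}]\label{lem:stein}
If $g$ is a locally Lipschitz function of $\hb$, and $g$ and $\nabla g$ grow at most polynomially, then $\mathcal R(\delta,b)-\tr(Q\Sigma)=E_b[g^TAg-2\tr(A\nabla g)]$.
\end{lemma}

\begin{lemma}[\citealp{BL76}]\label{lem:bl}
Let $e^{-V}$ be a probability density with $V\in C^2$ and $\nabla^2V\succ0$. Then every square integrable $f\in C^1$ satisfies $\Var f\le E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $b$ have density proportional to a $N(y,\Sigma)$ density times a log-concave function, and let $\mu_j=Eb_j$. Then $P(|b_j-\mu_j|>r)\le2e^{-cr^2}$. Moreover, the density of $b_j$ at $x$ is at most $Ce^{-c(x-\mu_j)^2}$ whenever $|x-\mu_j|\ge C$. The constants depend only on $\Sigma$.
\end{lemma}

The first assertion of Lemma~\ref{lem:conc} is Gaussian concentration for strongly log-concave laws. For the second, the marginal of $b_j$ is strongly log-concave, so its mode lies within $\Sigma_{jj}^{1/2}$ of $\mu_j$. Far from the mode, the density is bounded by the probability of the adjacent unit interval on the side of the mode.

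The next lemma constructs a norm whose gradient ignores small coordinates. Norms of this type are used for Skorokhod problems by \citet{DI91}.

\begin{lemma}\label{lem:norm}
Equip $\RB^m$ with any inner product, with norm $\|\cdot\|$. For $T\subset\{1,\dots,m\}$ let $P_T$ be the orthogonal projection onto $\{z:z_j=0\text{ for }j\in T\}$. There are constants $c>0$ and $c_0,\dots,c_m\in[1,2]$ with the following property. If $z\ne0$ and $T$ attains the maximum in
\[
\Phi(z)=\max_T\;c_{|T|}\|P_Tz\|,
\]
then $z_j(P_Tz)_j>0$ and $|z_j|\ge c|z|$ for every $j\notin T$.
\end{lemma}

\begin{proof}
Take $0<\theta\le1/2$, $\theta_k=\theta^{m+1-k}$ and $c_k^2=1+\theta_k^2$. Let $T$ be a maximizer and $k=|T|$. Comparison with the empty set gives $\|z-P_Tz\|\le\theta_k\|P_Tz\|$. For $j\notin T$, comparison with $T\cup\{j\}$ gives
\[
\|P_Tz-P_{T\cup\{j\}}z\|^2\ge\Big(1-\frac{c_k^2}{c_{k+1}^2}\Big)\|P_Tz\|^2\ge\frac{\theta_{k+1}^2}{4}\|P_Tz\|^2 .
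\]
The left side is the squared distance from $P_Tz$ to the range of $P_{T\cup\{j\}}$, so it is at most $(P_Tz)_j^2\|e_j\|^2$. Thus $|(P_Tz)_j|\ge c\theta_{k+1}\|P_Tz\|$, while $|z_j-(P_Tz)_j|\le C\theta\,\theta_{k+1}\|P_Tz\|$. Here $c$ and $C$ do not depend on $\theta$, so a small $\theta$ gives both claims.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:pos}}

Let $U(b)=a\log(\beta+\|b\|_q^q)$. Off the coordinate hyperplanes, $\nabla^2U=D-vv^T$, where $v=\nabla U/\sqrt a$ and $D$ is diagonal with
\[
D_{jj}=\frac{aq(q-1)|b_j|^{q-2}}{\beta+\|b\|_q^q},\qquad
|v|^2=\frac{aq^2\sum_j|b_j|^{2q-2}}{(\beta+\|b\|_q^q)^2}\le aq^2p\,\beta^{-2/q}.
\]
Chebyshev's sum inequality gives $\sum_j|b_j|^{q-2}\sum_j|b_j|^q\ge p\sum_j|b_j|^{2q-2}$. Hence $\tr D\ge p(q-1)|v|^2/q$.

We now use the coordinates $\Sigma^{-1/2}b$, in which the noise covariance and the loss matrix are both $I$. Put $\tilde D=\Sigma^{1/2}D\Sigma^{1/2}$ and $\tilde v=\Sigma^{1/2}v$. In these coordinates the Hessian of $U$ is $G=\tilde D-\tilde v\tilde v^T$, and
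\[
|\nabla U|^2=a|\tilde v|^2,\qquad \tr\tilde D\ge p_X\frac{q-1}{q}|\tilde v|^2,\qquad|\tilde v|^2\le\epsilon,
\]
where $\epsilon\to0$ as $\beta\to\infty$. The eigenvalues $h_i$ of $G$ are at least $-\epsilon$, and at most one is negative. We claim that, for small $\epsilon$,
\begin{equation}\label{eq:T}
T:=|\nabla U|^2-2\sum_i\frac{h_i}{1+h_i}<0 .
\end{equation}
If all $h_i\le\sqrt\epsilon$, then $h_i/(1+h_i)\ge h_i-2\sqrt\epsilon\,|h_i|$ and $\sum_i|h_i|\le\tr\tilde D+|\tilde v|^2$. Therefore
\[
T\le(a+2+4\sqrt\epsilon)|\tilde v|^2-(2-4\sqrt\epsilon)\tr\tilde D,
\]
which is negative by \eqref{eq:a}. Otherwise $T\le a\epsilon-2\sqrt\epsilon/(1+\sqrt\epsilon)+2\epsilon/(1-\epsilon)<0$. This proves \eqref{eq:T}.

\emph{The mode.} The negative log posterior is $C^1$ and $(1-\epsilon)$-strongly convex. Its minimizer $\delta$ solves $\delta+\nabla U(\delta)=\hb$ and is Lipschitz in $\hb$. The coordinate hyperplanes are a finite union of lower-dimensional faces, on each of which $\delta\mapsto\delta+\nabla U(\delta)$ is smooth. So $\delta$ avoids them almost surely, and its Jacobian is then $(I+G)^{-1}$. Lemma~\ref{lem:stein} gives $\mathcal R(\delta,b)-p=E_bT(\delta)<0$.

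\emph{The mean.} Integration by parts gives $g=E[\nabla U|\hb]$ and $\nabla g=E[G|\hb]-\Cov(\nabla U|\hb)$. Lemma~\ref{lem:bl} gives
\[
\tr\Cov(\nabla U|\hb)\le E\big[\tr G^2(I+G)^{-1}\,\big|\,\hb\big].
\]
To justify this when $q<2$, replace $|b_j|^q$ by $(b_j^2+\tau)^{q/2}$. The bound $G\succeq-\epsilon I$ is preserved. We may let $\tau\downarrow0$ by dominated convergence, because the second derivatives of $U$ are bounded by the locally integrable function $C(1+\sum_j|b_j|^{q-2})$. Consequently,
\begin{align*}
|g|^2-2\tr\nabla g&=E\big[|\nabla U|^2-2\tr G\,\big|\,\hb\big]+\tr\Cov(\nabla U|\hb)\\
&\le E\big[T-\tr G^2(I+G)^{-1}\,\big|\,\hb\big]<0 .
\end{align*}
Lemma~\ref{lem:stein} completes the proof. \qed

\subsection{The Proofs of Theorems~\ref{thm:bayes} and~\ref{thm:laplace}}

Sufficiency in Theorem~\ref{thm:bayes} follows from Theorem~\ref{thm:pos}. For the negative assertions we may assume $1\le q\le2$. Indeed, for $q<1$ the function $e^{-x^q}$ is completely monotone, so a mixture of order $q$ is also a mixture of order one.

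Let $m_\eta$ be the density of $\hb$ given the scales $\eta$, and put $\psi=-\nabla\log m_\eta$. The function $m_\eta$ is even and log-concave. The posterior mean given $\eta$ is $\hb-\Sigma\psi$, and $0\preceq\nabla\psi\preceq\Sigma^{-1}$. In particular $|\psi|\le C|\hb|$. If all $\eta_j>0$, let $U_\eta(b)=\sum_j|b_j|^q/(2\eta_j)$. Then
\begin{equation}\label{eq:psi}
\psi=E[\nabla U_\eta|\hb,\eta],\qquad\nabla\psi\preceq E[\nabla^2U_\eta|\hb,\eta].
\end{equation}
For $q=1$ the last matrix is diagonal, and its $j$th entry is $1/\eta_j$ times the posterior density of $b_j$ at zero.

Let $M=\int m_\eta\,H(d\eta)$. Write $\langle\cdot\rangle$, $\Var$ and $\Cov$ for moments over $\eta$ given $\hb$. Then
\begin{equation}\label{eq:g}
g=-\nabla\log M=\langle\psi\rangle,\qquad\nabla g=\langle\nabla\psi\rangle-\Cov(\psi).
\end{equation}
From now on $E$ denotes expectation at $b=R\1$, where $R$ is large. Put
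\[
L(R)=E\log M(\hb),\qquad x(R)=-L'(R)=E\,\1^T\langle\psi\rangle .
\]
Since $m_\eta\le m_\eta(0)$, we have $M\le M(0)$, and $M$ vanishes at infinity by dominated convergence. Fatou's lemma gives
\begin{equation}\label{eq:L}
L(R)\to-\infty .
\end{equation}

\paragraph{Theorem~\ref{thm:laplace}.}
Let $q=1$, and suppose that the risk never exceeds $\tr(Q\Sigma)$. Lemma~\ref{lem:stein} and \eqref{eq:g} imply $E\langle\psi^TA\psi\rangle\le2E\langle\tr(A\nabla\psi)\rangle$.

Suppose that $|\hb-R\1|\le R/4$ and $|\Sigma\psi|\le R/4$. Then each coordinate of the posterior mean given $\eta$ is at least $R/2$, so all $\eta_j>0$. By Lemma~\ref{lem:conc} and \eqref{eq:psi}, $\psi_j\ge1/(4\eta_j)$. Hence $1/\eta_j\le CR$ and $\tr\nabla\psi\le Ce^{-cR^2}$. In all other cases we use $\nabla\psi\preceq\Sigma^{-1}$. Markov's inequality yields
\[
E\langle|\psi|^2\rangle\le Ce^{-cR^2}+CR^{-2}E\langle|\psi|^2\rangle .
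\]
Therefore $|x(R)|\le Ce^{-cR^2}$, which contradicts \eqref{eq:L}. \qed

\paragraph{Necessity in Theorem~\ref{thm:bayes}.}
In the orthonormal case $\psi_j$ depends only on $\eta_j$ and $y=\hb_j$. We first show that, for large $y$ and uniformly in $\eta_j$,
\begin{equation}\label{eq:one}
\psi_j'\le(q-1+Cy^{-1/2})\frac{\psi_j}{y}+\frac{\psi_j^2}{y}.
\end{equation}
If $\psi_j\ge\sqrt y$, this follows from $\psi_j'\le1$. Otherwise $\eta_j>0$, and the posterior mean of $b_j$ lies in $[y-\sqrt y,y]$. By Lemma~\ref{lem:conc}, the posterior expectation of $|b_j|^{q-1}\sgn b_j$ is $y^{q-1}(1+O(y^{-1/2}))$. The expectation of its distributional derivative is at most $(q-1+Cy^{-1/2})y^{q-2}$, since the density bound controls the singularity at zero. Now \eqref{eq:one} follows from \eqref{eq:psi}.

Suppose that the risk never exceeds $p$, and put $D=E\sum_j\langle\psi_j'\rangle\ge0$. Lemma~\ref{lem:stein} and \eqref{eq:g} give
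\begin{equation}\label{eq:D}
E\sum_j\big(\langle\psi_j\rangle^2+2\Var\psi_j\big)\le2D .
\end{equation}
Also $x'=D-E\Var(\sum_j\psi_j)$. Multiplying \eqref{eq:D} by $p$ and using the Cauchy--Schwarz inequality, we get $x^2+2(D-x')\le2pD$, that is,
\begin{equation}\label{eq:x}
x'\ge\tfrac12x^2-(p-1)D .
\end{equation}
Apply \eqref{eq:one} when $|\hb_j-R|\le\sqrt R$. On the complementary event use $\psi_j'\le1$ and $|\psi_j|\le|\hb_j|$. Since \eqref{eq:D} implies $E\sum_j\langle\psi_j^2\rangle\le2D$, we obtain
\begin{equation}\label{eq:D2}
(1-4/R)D\le(q-1+CR^{-1/2})\frac xR+Ce^{-R/4}.
\end{equation}

Let $d=(p-1)(q-1)$ and $J(R)=R^d\exp(-C_1R^{-1/2})$, with $C_1$ a large constant. By \eqref{eq:x} and \eqref{eq:D2}, at every large $R$ where $x(R)\ge R^{-d-3}$ we have
\begin{equation}\label{eq:ric}
(xJ)'\ge\frac{(xJ)^2}{2J}.
\end{equation}
By \eqref{eq:L}, there are arbitrarily large $R_1$ with $x(R_1)\ge R_1^{-2}$. Starting from such a point, $xJ$ is nondecreasing as long as \eqref{eq:ric} holds, so $x(R)\ge R^{-d-2}/2>R^{-d-3}$. By continuity, \eqref{eq:ric} holds for all $R\ge R_1$. Integrating it gives
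\[
\frac1{x(R)J(R)}\ge\frac12\int_R^\infty\frac{dr}{J(r)} .
\]
The integral must be finite, so $d>1$. This proves (1).

The same inequality gives $x(R)\le2(d-1)/R+O(R^{-3/2})$, and hence $e^{L(R)}\ge cR^{-2(d-1)}$. Suppose now that $H$ is a probability measure. Let $n_{\eta_j}$ be the convolution of $\EP(\cdot|0,\eta_j,q)$ with $N(0,2)$. It is a symmetric unimodal density, so $n_{\eta_j}(R)\le1/R$. By Jensen's inequality,
\[
e^{L(R)}\le EM(\hb)=\int\prod_jn_{\eta_j}(R)\,H(d\eta)\le R^{1-p}\int n_{\eta_1}(R)\,H(d\eta).
\]
The last integral is a probability density in $R$. Thus $R^{p-1-2(d-1)}$ is integrable at infinity. This means $2(d-1)>p$, which is $p(2q-3)>2q$. \qed

\subsection{The Proof of Theorem~\ref{thm:crit}}

Suppose that $\delta$ improves on least squares. Its risk is bounded, so $E_b|g|^2\le C$. Define
\[
\Lambda(b)=E_b|g|,\qquad B(b)=A\,E_bg .
\]
These are Gaussian convolutions and hence smooth, and $0<\Lambda\le C$. Differentiating the Gaussian density gives $\dv B=E_b[(\hb-b)^TQ\Sigma g]$. Therefore $\mathcal R(\delta,b)-\tr(Q\Sigma)=E_b[g^TAg]-2\dv B$, and
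\begin{equation}\label{eq:div}
\dv B\ge cE_b|g|^2\ge c\Lambda^2 .
\end{equation}

\paragraph{Step 1: the flow expands volume.}
The field $B/\Lambda$ is smooth and bounded, so it generates a flow $F_s$ of diffeomorphisms. For a starting point $x$ write
\[
x_s=F_s(x),\qquad a_s=\det\nabla F_s(x),\qquad j_s=\Lambda(x_s)a_s .
\]
Liouville's formula and \eqref{eq:div} give
\begin{equation}\label{eq:j}
\frac{d}{ds}\log j_s=\frac{\dv B(x_s)}{\Lambda(x_s)}\ge c\,\frac{E_{x_s}|g|^2}{\Lambda(x_s)}\ge c\Lambda(x_s)=c\,\frac{j_s}{a_s}.
\end{equation}
Thus $j_s$ increases and $(1/j_s)'\le-c/a_s$. It follows that
\begin{equation}\label{eq:res}
\int_0^\infty\frac{ds}{a_s}\le\frac{C}{\Lambda(x)} .
\end{equation}

\paragraph{Step 2: almost every orbit escapes.}
Fix a ball $O$. By \eqref{eq:j}, the map $F_1$ expands the measure $\mu(dx)=\Lambda(x)dx$ by a factor of at least one everywhere, and of at least $1+c_O$ on $O$, where $c_O>0$. The $n$th return map of $F_1$ to $O$ is injective. Hence the points of $O$ that return at least $n$ times have measure at most $(1+c_O)^{-n}\mu(O)$. Apply this to balls of integer radius about the origin. Since the speed is bounded, $|x_s|\to\infty$ for almost every $x$.

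We can therefore choose a bounded set $Z$ of escaping points, of positive volume, and a time $s_1$ such that $F_s(Z)\cap Z=\emptyset$ for $s\ge s_1$. For any point $w$, the set $\{s\ge0:w\in F_s(Z)\}$ has diameter at most $s_1$. A change of variables gives, for every Borel $f\ge0$,
\begin{equation}\label{eq:mult}
\int_Z\int_0^\infty f(x_s)\,a_s\,ds\,dx\le s_1\int_{\RB^p}f(w)\,dw .
\end{equation}

\paragraph{Step 3: orbits are close to shrinkage paths.}
Take $f(w)=(1+|w|)^{-p-1}$. For almost every $x\in Z$ we have $\int_0^\infty f(x_s)a_s\,ds<\infty$. Fix such an $x$. Since $j_s$ increases, $\Lambda$ is bounded and the speed is bounded,
\[
j_s\le C\int_s^{s+1}a_t\,dt\le C(1+|x_s|)^{p+1}.
\]
Combining this with \eqref{eq:j}, and using $1/\Lambda(x_t)=a_t/j_t\le Ca_t$, we obtain
\begin{equation}\label{eq:small}
\int_0^s\frac{E_{x_t}|g|^2}{\Lambda(x_t)}\,dt\le C\ell(x_s),\qquad\int_0^\infty\frac{f(x_t)}{\Lambda(x_t)}\,dt<\infty .
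\end{equation}
Let $G_w$ be the event $\{|\hb-w|\le\ell(w),\ |g|\le1\}$. Then
\[
E_w[\,|g|;G_w^c\,]\le E_w|g|^2+P_w(|\hb-w|>\ell(w))\le E_w|g|^2+Cf(w).
\]
Define the Lipschitz curve
\[
u(s)=x+\int_0^s\frac{A\,E_{x_t}[\,g;G_{x_t}]}{\Lambda(x_t)}\,dt .
\]
By \eqref{eq:small}, $|u(s)-x_s|\le C\ell(x_s)$. In particular $|u(s)|\to\infty$ and $\ell(x_s)\le C\ell(u(s))$. On $G_{x_s}$ we have $|\delta-x_s|\le C\ell(x_s)$, and so $|\delta-u(s)|\le C\ell(u(s))$. Since $g\in\KM(\delta)$, the curve $u$ is a shrinkage path.

\paragraph{Step 4: the contradiction.}
Let $p\ge3$. By Step 3 and the hypothesis, almost every forward orbit from $Z$ is contained in one of the closed sets
\[
\Omega_n=\{w:\dist(w,\Gamma)\le n(1+|w|)^{1/(p-1)}\},\qquad n=1,2,\dots .
\]
After shrinking $Z$ to a subset of positive volume, we may assume that one set $\Omega=\Omega_n$ contains all these orbits. Put $h=R^{1/(p-1)}$. The set $\Omega\cap\{|w|\le2R\}$ is covered by $O(R/h)$ balls of radius $O(h)$, so its volume is $O(Rh^{p-1})=O(R^2)$. For $p\le2$ the same volume bound holds with $\Omega=\RB^p$.

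Let $\chi_R$ be the indicator of $\Omega\cap\{R\le|w|\le2R\}$. For large $R$, every orbit from $Z$ crosses this annulus and spends time at least $cR$ in it. By the Cauchy--Schwarz inequality and \eqref{eq:mult},
\[
(cR\vol Z)^2\le\int_Z\!\int_0^\infty\chi_R(x_s)a_s\,ds\,dx\;\int_Z\!\int_0^\infty\frac{\chi_R(x_s)}{a_s}\,ds\,dx\le CR^2\int_Z\!\int_0^\infty\frac{\chi_R(x_s)}{a_s}\,ds\,dx .
\]
Summing over $R=4^m$ shows that $\int_Z\int_0^\infty a_s^{-1}\,ds\,dx=\infty$. This contradicts \eqref{eq:res}, because $\Lambda$ is bounded away from zero on $Z$. \qed

\subsection{The Proof of Theorem~\ref{thm:rw}}

The mode in Theorem~\ref{thm:pos} is a re-weighted $\ell_q$ estimator, which proves sufficiency.

Suppose that $(p-1)(q-1)\le1$. Theorem~\ref{thm:crit} settles $p\le2$. For $q<1$, condition \eqref{eq:rw} implies the same condition with $q=1$. We may thus assume $p\ge3$ and $1\le q\le3/2$. Let $\KM(\delta)$ be the cone of vectors $g$ satisfying Definition~\ref{def:rw}, and let $u$ be a shrinkage path.

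Put $R=\max_i|u_i|$ and $r=C\log R$, with $C$ large enough that $r$ exceeds the radius in the definition of the path at late times. If $|u_j|>r$, then all relevant $\delta_j$ have the sign of $u_j$, so $|u_j|'\ge0$. In particular $R$ is eventually nondecreasing.

Fix $j$ and write $z=|u_j|$. Suppose that $2r\le z\le R-3r$, and let $i$ be a coordinate with $|u_i|=R$. Every relevant $\delta$ satisfies $R+r\ge|\delta_i|>|\delta_j|\ge z-r$. The signs of $\delta_i$ and $\delta_j$ are fixed, so the inequality obtained from \eqref{eq:rw} is linear in $g$ and passes to the closed convex hull. It gives
\begin{equation}\label{eq:z}
z'\ge\Big(\frac{z-r}{R+r}\Big)^{q-1}R' .
\end{equation}
At late times the right side is at least $(2R)^{-1/2}R'\ge2r'$. Hence either $z\le2r$ at all late times, or $z\ge2r$ at all late times.

In the second case consider $G=(R+r)^{2-q}-(z-r)^{2-q}$. When $z\ge R-3r$ we have $G\le CrR^{1-q}$. When $z\le R-3r$, inequality \eqref{eq:z} gives
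\[
G'\le2(z-r)^{1-q}\,r'\le2r' .
\]
Thus $G=O(\log R)$, and therefore $z/R\to1$. If $q>1$, we now have $G'\le CR^{-q}R'$ when $z\le R-3r$, so in fact $G=O(1)$. For every $q\in[1,3/2]$ we conclude that $R-z=O(R^{q-1}+\log R)$.

Every coordinate of $u$ is thus within $O(R^{q-1}+\log R)$ of $0$ or $\pm R$. Let $\Gamma$ be the union of the tracks $\{tv:t\ge1\}$ over nonzero $v\in\{0,\pm1\}^p$. Since $q-1\le1/(p-1)$, Theorem~\ref{thm:crit} applies. \qed

\subsection{The Proof of Theorem~\ref{thm:design}}

In each case we show that all shrinkage paths stay within $O(\log^2|u|)$ of finitely many tracks. Theorem~\ref{thm:crit} then gives the result.

\paragraph{Part (1).}
A related stability property of polyhedral gradient flows appears in \citet{STG20}, and the Lyapunov argument below is familiar from stochastic approximation \citep{BHS05}. We give a direct proof of what we need.

Take $\KM(\delta)=\{\lambda v:\lambda\ge0,\ v\in\partial P(\delta)\}$. Replacing $u$ by $A^{-1/2}u$ and $K$ by $A^{1/2}K$, we may assume $A=I$. If $v\in\partial P(\delta)$, then $v\in K$ and $v^Tu\ge P(u)-C|\delta-u|$. Thus at late times $u'$ is a nonnegative multiple of some $v\in K$ with $v^Tu\ge P(u)-C\ell(u)>0$. Use the integral of the $K$-gauge of $u'$ as a new time $t$. Then
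\begin{equation}\label{eq:sub}
u'\in K,\qquad u^Tu'\ge P(u)-C\ell(u).
\end{equation}
Since $P(u)\ge c|u|$ and $|u|\to\infty$, we have $ct\le|u(t)|\le Ct$ at late times.

Call $v$ \emph{critical} if $v\in\partial P(v)$. Such a point is the projection of the origin onto the affine hull of a face of $K$, so there are finitely many. We claim that $u(t)/t$ converges to one of them.

Let $W(\xi)=P(\xi)-|\xi|^2/2$. For any $t_n\to\infty$, a subsequence of $u(t_nt)/t_n$ converges locally uniformly on $(0,\infty)$ to a Lipschitz curve $y(t)$. Integrating \eqref{eq:sub} and passing to the limit gives $y'\in K$ and $y^Ty'=P(y)$. Hence $y'\in\partial P(y)$ and $(P\circ y)'=|y'|^2$. It follows that
\[
\frac d{dt}W\big(y(t)/t\big)=\frac1t\,\big|y'(t)-y(t)/t\big|^2 .
\]
So $W(y(t)/t)$ is nondecreasing, and on any interval where it is constant, $y(t)/t$ is a fixed critical point.

The function $\omega(t)=W(u(t)/t)$ is bounded and Lipschitz in $\log t$. Suppose that it does not converge. Choose $\omega_1<\omega_2$ strictly between its lower and upper limits, with $\omega_2$ not the value of $W$ at a critical point. There are times $t_n\to\infty$ such that $\omega(t_n)=\omega_2$ and $\omega\le\omega_2$ from $t_n$ until $\omega$ reaches $\omega_1$. This lasts at least until $(1+c)t_n$. A limit curve then has $W(y(t)/t)=\omega_2$ on $[1,1+c]$, which is impossible. Thus $\omega$ converges, $W(y(t)/t)$ is constant for every limit curve, and every limit point of $u(t)/t$ is critical. The set of limit points is connected and finite, which proves the claim.

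Let $v\ne0$ be the limit, let $F=\partial P(v)$, and put $e(t)=u(t)-tv=o(t)$. Each vertex $k$ of $K$ outside $F$ satisfies $k^Tu\le P(u)-ct$ at late times. By \eqref{eq:sub}, $u'$ is therefore within $O(t^{-1}\log t)$ of $F$. Consequently $e(t)$ is within $O(\log^2t)$ of the closed polyhedral cone $\mathcal C$ generated by $F-v$.

The function $P_0(e)=\max_{k\in F}(k-v)^Te$ is Lipschitz and positively homogeneous. It is positive on $\mathcal C\setminus\{0\}$, since $P_0(e)\le0$ and $e\in\mathcal C$ imply $e^Te\le0$. So $P_0(e)\ge c|e|$ on $\mathcal C$. We also have $v^Tu'\le P(v)=|v|^2$ and $P(u)\ge t|v|^2+v^Te+P_0(e)$. Hence
\[
e^Te'=u^Tu'-t\,v^Tu'-v^Te\ge P_0(e)-C\log t\ge c|e|-C\log^2t .
\]
If $|e|>(2C/c)\log^2t$ at a sufficiently late time, then $|e|'\ge c/2$ from that time on. This contradicts $e=o(t)$. Thus $u(t)=tv+O(\log^2t)$, as required.

\paragraph{Part (2).}
Let $\KM(\delta)$ consist of all $g$ for which, for some $\lambda\ge0$, $g_j=\lambda\rho'(|\delta_j|)\sgn\delta_j$ whenever $|\delta_j|>x_0$. By \eqref{eq:tail},
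\begin{equation}\label{eq:rv}
(y/x)^{\kappa_1}\le\rho'(x)/\rho'(y)\le(y/x)^{\kappa_2}\qquad(x_0\le x\le y).
\end{equation}
Let $u$ be a shrinkage path and write $u'=Ak$. There are a constant $C_1$ and a measurable function $\lambda(s)\ge0$ such that, at late times,
\begin{equation}\label{eq:k}
\Big|\frac{k_j\sgn u_j}{\rho'(|u_j|)}-\lambda\Big|\le\lambda\,\frac{C_1\ell(u)}{|u_j|}\qquad\text{whenever }|u_j|\ge2C_1\ell(u).
\end{equation}
Indeed, \eqref{eq:rv} gives these inequalities for the vectors in each relevant cone $\KM(\delta)$. The vectors that satisfy them for some $\lambda\ge0$ form a closed convex cone. After enlarging $C_1$, we may take $\lambda=|k_i|/\rho'(|u_i|)$ for a largest coordinate $u_i$.

\emph{Each coordinate is either logarithmic or comparable to $|u|$.}
Let $I$ be a maximal set of indices such that $\liminf|u_I|/|u|=0$. It may be empty, and its complement $J$ is nonempty. By maximality there is $\epsilon>0$ such that, at late times,
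\begin{equation}\label{eq:max}
|u_I|\le\epsilon|u|\quad\Longrightarrow\quad|u_j|\ge\epsilon|u|\ \text{ for all }j\in J .
\end{equation}
Put $w=u_J-A_{JI}A_{II}^{-1}u_I$ and $S=A_{JJ}-A_{JI}A_{II}^{-1}A_{IJ}\succ0$. Then $w'=Sk_J$.

Suppose that $I\ne\emptyset$. Apply Lemma~\ref{lem:norm} to the inner product $z_1^TA_{II}^{-1}z_2$ on $\RB^I$, and write $\Phi=\Phi(u_I)$. Consider late times in the region
\begin{equation}\label{eq:zone}
C_2\log|w|\le\Phi\le\epsilon'|w|,
\end{equation}
where $C_2$ is large and $\epsilon'$ is small. There $|w|$ and $|u|$ are comparable. By \eqref{eq:rv}--\eqref{eq:max}, we have $|k_J|\le C\lambda\rho'(|u|)$ and $|w'|\le C\lambda\rho'(|u|)$. For a maximizing set $T$ in the definition of $\Phi$,
\[
\Phi'=\frac{c_{|T|}}{\|P_Tu_I\|}\,(P_Tu_I)^T\big(k_I+A_{II}^{-1}A_{IJ}k_J\big).
\]
The coordinates of $P_Tu_I$ in $T$ vanish. For $j\in I\setminus T$, Lemma~\ref{lem:norm} gives $|u_j|\ge c|u_I|$, so \eqref{eq:k} applies when $C_2$ is large. For these $j$ we have $(P_Tu_I)_jk_j\ge|(P_Tu_I)_j|\,\lambda\rho'(|u_I|)/2$. Therefore
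\[
\Phi'\ge\lambda\big(c\rho'(|u_I|)-C\rho'(|u|)\big)\ge\lambda\rho'(|u|),
\]
where the last step uses \eqref{eq:rv} and the smallness of $\epsilon'$.

Decreasing $\epsilon'$ if necessary, we obtain $(\log\Phi)'\ge|(\log|w|)'|$ in the region \eqref{eq:zone}. Both $\Phi/|w|$ and $\Phi/\log|w|$ are thus nondecreasing there. If $\Phi>C_2\log|w|$ at one sufficiently late time, this inequality persists, and $\Phi/|w|$ stays bounded away from zero. That contradicts the choice of $I$. We conclude that $u_I=O(\log|u|)$. By \eqref{eq:max}, $|u_j|\ge\epsilon|u|$ for $j\in J$ at all late times, so these coordinates have constant signs $\sigma_j$.

\emph{Paths of the same type stay together.}
Call $(J,(\sigma_j)_{j\in J})$ the type of the path. There are finitely many types. Put $P_J(w)=\sum_{j\in J}\rho(\sigma_jw_j)$, which is concave on the set where all $\sigma_jw_j\ge x_0$. Starting at a late time, use $t=\int\lambda\,ds$ as the time variable. Since $w=u_J+O(\log|u|)$, \eqref{eq:rv} and \eqref{eq:k} give
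\[
w'=S\nabla P_J(w)+e(t),\qquad|e(t)|\le C\rho'(|w|)\frac{\log|w|}{|w|}.
\]
The speed is bounded, so $t$ ranges over $[0,\infty)$. Let $\|w\|_S^2=w^TS^{-1}w$. Both $|w'|$ and $\|w\|_S'$ lie between positive constant multiples of $\rho'(|w|)$. Hence $w$ is a Lipschitz function of $\|w\|_S$, so its image is a track, and
\[
\int_0^t|e|=O(\log^2|w(t)|).
\]

Let $\tilde w$ arise in the same way from another path of the same type. Concavity gives $(w-\tilde w)^T(\nabla P_J(w)-\nabla P_J(\tilde w))\le0$, so $\|w-\tilde w\|_S'\le C(|e|+|\tilde e|)$. Thus
\[
|w(t)-\tilde w(t)|\le C\big(\log^2|w(t)|+\log^2|\tilde w(t)|\big).
\]
This forces $|\tilde w(t)|\le C|w(t)|$, and the right side is therefore $O(\log^2|w(t)|)$.

Choose one path $\tilde w$ of each type that occurs, and extend it by zeros on $I$. Every shrinkage path lies within $O(\log^2|u|)$ of the union of these finitely many tracks. \qed

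\end{document}
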